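# The Exact Gap to Capacity of Unsourced Multiuser Sparse Regression Codes with IID Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsourced random access, $K$ active users share one codebook and the receiver has to list their messages. Fengler, Jung and Caire showed that an inner sparse regression code with sections of size $K^\alpha$, $\alpha>1$, and an outer code of rate $1-1/\alpha$ approach the symmetric capacity $C$ of the Gaussian multiple-access channel. We determine how fast this can happen when the inner matrix is iid Gaussian, the sum-SNR is fixed, and errors are averaged over the matrix.

At blocklength $n$ and failure probability $\varepsilon$, the information rate of the list is at most $C-\Delta-\sqrt{V/n}\,Q^{-1}(\varepsilon)+o(\Delta+n^{-1/2})$. Here $\Delta=K^{-(\alpha-1)E+o(1)}$ is an explicit scalar integral, and $E\in(0,1)$ depends on the SNR and the outer rate. The bound holds for every evenly distributed outer code of limiting rate in $(0,1-1/\alpha]$ that is independent of the matrix, and for every decoder that loses a fraction $o(\Delta+n^{-1/2})$ of the messages. Joint decoding attains it at all outer rates in $(0,1-1/\alpha)$. Separate inner and outer decoding attains it at a suitable rate tending to $1-1/\alpha$, given at least $1+8\ln K$ sections. The same expansion locates the threshold of support recovery for any numbers of users and sections, provided the section size per user grows.

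## I. Introduction

Machine-type traffic consists of short packets sent by a small, unpredictable part of a very large device population. Polyanskiy [1] modelled it by unsourced random access (U-RA), where all devices use one codebook and only the set of transmitted messages matters. Coded compressed sensing [2] splits each message into pieces, recovers the pieces by sparse recovery, and joins them with an outer code.

Fengler, Jung and Caire [3], [4] analysed this construction with a sparse regression code (SPARC) [5] as the inner code. They let the number of sections grow first and the section size second. From the resulting limit of the replica symmetric (RS) potential they concluded that the concatenation achieves the symmetric capacity. This leaves open how large the loss is for given parameters, and whether a better outer code or decoder can reduce it.

The RS potential is rigorously justified for a fixed prior [6], [7], and its thresholds have been evaluated numerically [4], [8]. For sparse binary regression, the first-order "all-or-nothing" threshold was established for very sparse vectors at large SNR [9] and for slowly vanishing density [10]. The closest result is that of Joseph and Barron [5] for one user. They bound the error of least-squares decoding near capacity when the section size is a large enough power of the number of sections. We know of no matching converse, even for one user.

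We obtain the loss for the Gaussian ensemble of [3] at fixed sum-SNR, including its leading constant, with no order imposed on the limits. Besides the usual dispersion term, there is a term $\Delta$ that decays polynomially in the section size per user and does not shrink with the number of sections. It arises because a few active columns stand out in the matched-filter output. They are too few to start decoding, but they make the channel output non-Gaussian, and the resulting divergence is subtracted from the capacity. At sum-SNR $1$, the exponent of this decay is $0.027$ at the outer rate of [3]. Halving the outer rate and decoding jointly raises it to $0.283$. No positive limiting outer rate brings it to $1$.

Several ingredients are known. The dispersion is that of iid Gaussian codebooks [11], and the exponent has the form of a soft-covering exponent [12]. Our converse is a meta-converse [13] with an output distribution built from the matched filter. Conditioning on a matrix-vector product before taking moments is an idea from [14]. The union bounds follow [1], [5], and the absence of competitors at intermediate distance is related to the overlap gap of [15]. Joint inner and outer decoding was studied in [16], and joint decoding on the outer channel in [17].

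## II. System Model

The $K$ active users have independent uniform messages $W_1,\dots,W_K\in[1:2^B]$, where $2^B$ may be any integer. They use the same encoder $\mathbf c$, and the receiver observes
$$\mathbf y=\sum_{u=1}^K\mathbf c(W_u)+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_n).$$
The sum-SNR $v=K\,\mathsf{SNR}$ is fixed, as in [3]. We measure information in nats and put
$$C=\tfrac12\ln(1+v),\qquad V=\frac v{1+v},\qquad r_0=\frac V{2C}\in(0,1).$$

The decoder returns at most $K$ messages. Let $P_\zeta$ be the probability that more than $\zeta K$ users find their message missing. The per-user error probability $P_e$ satisfies $\zeta P_\zeta\le P_e\le\zeta+P_\zeta$.

An unordered list of distinct messages carries
$$H_{\rm msg}=\ln\big(2^{BK}/K!\big)$$
nats. We state our results for the rate $H_{\rm msg}/n$. The sum-rate $S=KB/n$ of [3] is recovered from $S\ln2=(H_{\rm msg}+\ln K!)/n$.

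## III. Coding Construction

There are $L$ sections of size $M=2^J$. We write
$$N=LM,\qquad k=KL,\qquad m=M/K,\qquad \ell=\ln m .$$
An outer code of rate $R_{\rm out}=B/(LJ)$ maps $W_u$ to $L$ symbols in $[1:M]$. These are represented by a vector $\mathbf m_u\in\{0,1\}^N$ with a single one in each section. The inner matrix $\mathbf A\in\mathbb R^{n\times N}$ has iid $\mathcal N(0,v/k)$ entries, so the power constraint holds on average, and
$$\mathbf y=\mathbf A\mathbf s+\mathbf z,\qquad \mathbf s=\sum_{u=1}^K\mathbf m_u .$$
We call any such sum a *superposition*. All error probabilities are averaged over $\mathbf A$. The outer code may be random, but it is independent of $\mathbf A$. The decoder knows both.

An outer code is *balanced* if two independent messages receive the same symbol with probability at most $2/M$, on average over the sections. The evenly distributed codes of [3] are balanced. So is the *random code*, whose symbols are iid uniform, whenever $2^B\ge M$.

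A superposition is *uncoded* if all its symbols are iid uniform. Let $\mathcal X$ be the set of binary vectors with $K$ ones per section. An uncoded $\mathbf s$ equals each element of $\mathcal X$ with probability $e^{-H_{\rm in}}$, and no value is more likely, where
$$H_{\rm in}=L\ln\frac{M^K}{K!}=k(\ell+c_K),\qquad c_K=\ln K-\frac{\ln K!}K\in[0,1).$$

Let $\boldsymbol\rho$ be the indicator of the support of $\mathbf s$. A *two-stage* decoder, as in [3], computes a binary estimate $\hat{\boldsymbol\rho}$ without using the outer code. It then computes the list from $\hat{\boldsymbol\rho}$ and the outer code alone. The support error rate is $P_{\rm supp}=\mathbb E\|\hat{\boldsymbol\rho}-\boldsymbol\rho\|_1/k$. It is minimized by the symbol-by-symbol MAP (SBS-MAP) estimator.

## IV. Main Result

For $G\sim\mathcal N(0,1)$, let $Q(x)=\mathbb P(G>x)$ and define
$$X_t=\frac{e^{t/2+\sqrt tG}}m,\qquad \chi(x)=\Big(1+\frac1x\Big)\ln(1+x)-1,\qquad \delta(t)=\mathbb E\,\chi(X_t).$$
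To an amount of information $H$ we attach
$$n_0=\frac HC,\qquad \lambda_0=\frac{n_0V}k,\qquad \Delta=\frac{k\,\delta(\lambda_0)}{n_0}.\tag{1}$$
Thus $n_0$ is the blocklength at capacity, and $\lambda_0$ is the SNR of one column when all others are treated as noise. For $r\in(0,1)$ let
$$E(r)=\max_{0\le\gamma\le1}\big[\gamma-\gamma(1+\gamma)r\big]=\begin{cases}1-2r,&r\le1/3,\\ (1-r)^2/(4r),&r\ge1/3.\end{cases}$$
From now on $\gamma=\min\{1,(1-r)/(2r)\}$ denotes the maximizer.

**Theorem 1.** *Fix $v>0$, $\varepsilon\in(0,1)$, $\alpha>1$ and $\theta\in(0,1]$. Let $K,L\to\infty$ at any relative speed, with $J/\log_2K\to\alpha$ and $R_{\rm out}\to\theta(1-1/\alpha)$. Take $H=H_{\rm msg}$ in (1). Then*
$$\Delta=K^{-(\alpha-1)E(\theta r_0)+o(1)}.$$
*For a tolerance $\zeta=o(\Delta+n_0^{-1/2})$, let $n_\varepsilon$ be the smallest blocklength at which some balanced outer code and some decoder achieve $P_\zeta\le\varepsilon$.*

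*(a) We have*
$$\frac H{n_\varepsilon}\le C-\Delta-\sqrt{\frac V{n_0}}\,Q^{-1}(\varepsilon)+o\big(\Delta+n_0^{-1/2}\big).\tag{2}$$

*(b) If $\theta<1$, then (2) holds with equality, even for $\zeta=0$.*

*(c) If $L\ge1+8\ln K$, one can choose $B$ with $H_{\rm msg}/H_{\rm in}=1-o(\Delta+n_0^{-1/2})$, so that $\theta=1$, and $\zeta=o(\Delta)$, such that a two-stage decoder attains equality in (2).*

The inner problem obeys the same law, under weaker assumptions on the scaling.

**Theorem 2.** *Fix $v>0$ and $\varepsilon\in(0,1)$. Let $m\to\infty$, with $K,L\ge1$ varying arbitrarily, and let $\mathbf s$ be uncoded. Take $H=H_{\rm in}$ in (1). The smallest blocklength $n_\varepsilon$ at which the SBS-MAP estimator has $P_{\rm supp}\le\varepsilon$ satisfies (2) with equality. Moreover, with $r=r_0$,*
$$\Delta\sim\frac C\ell\,\phi_r\,e^{\gamma(1+\gamma)rc_K}\,m^{-E(r)},\qquad 
\phi_r=\begin{cases}\dfrac{\sqrt\pi}{2\gamma(1+\gamma)\sin(\pi\gamma)\sqrt{r\ell}},&r>1/3,\\[2mm] 1/4,&r=1/3,\\ 1/2,&r<1/3.\end{cases}\tag{3}$$

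**Remark 1.** In the order of limits of [3], where $L$ grows first, the dispersion term and $\ln K!/n$ vanish, and $\Delta$ is the whole gap. An inner decoder that must work for uncoded inputs needs the blocklength of Theorem 2 whatever $B$ is. It therefore gains nothing from a lower outer rate, and its exponent $E(r_0)$ is only about $v^2/16$ for small $v$. Joint decoding achieves $E(\theta r_0)$, which tends to $1$ as $\theta\to0$ at every SNR.

**Remark 2.** The number $a_v=1/E(r_0)$ is the constant in the sufficient section-size condition of [5]. Its change of form at $v\approx15.8$ corresponds to $r_0=1/3$. Theorem 2 shows that this constant is intrinsic to the code. For $K=1$ and $M\asymp L^a$, the SPARC has the second-order rate of an iid Gaussian codebook if and only if $a\ge a_v/2$.

**Remark 3.** Theorem 1(a) applies whenever $P_e=o(\Delta+n_0^{-1/2})$. It does not cover a per-user error that vanishes more slowly. Theorem 2 has no such restriction. Neither theorem covers other matrix ensembles, unequal section powers, or outer codes adapted to $\mathbf A$. Our decoders use exhaustive search.

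### A. Preparations

In both theorems $H=(\theta+o(1))k\ell$, with $\theta=1$ in Theorem 2. Put
$$r=\theta r_0,\qquad E=E(r),\qquad D=n_0\Delta,\qquad \omega=D+\sqrt{n_0}.$$
We only need blocklengths $n=n_0+O(\omega)$. For these, $nC\sim\theta k\ell$, $k=o(n)$ and $\lambda_0\sim2r\ell$. The letter $c$ denotes positive constants, "whp" means with probability tending to one, and $o_P,O_P$ are bounds in probability.

Theorem 3(a) below, whose proof is independent of the rest, gives $0\le\delta'\le\delta$, and $\delta(t)=m^{-E+o(1)}$ for $t\sim\lambda_0$. Hence $\Delta=m^{-E+o(1)}$, as claimed in Theorem 1. It also follows that
$$t=\lambda_0\big(1+O(\omega/n)\big)\quad\Longrightarrow\quad k\delta(t)=D+o(\omega).\tag{4}$$
Indeed, if $n\ge\ell^3$ then $t-\lambda_0\to0$. If $n<\ell^3$, then both $k\delta(t)$ and $D$ tend to zero.

*Collisions.* Let $\xi=\ell/m$. Since $E<1$, we have $n\xi=o(D)$. Let $\mathcal T$ be the set of $K$-user superpositions with $\|\mathbf x\|^2\le(1+\xi)k$. For balanced or uncoded inputs, $\|\mathbf s\|^2-k$ is nonnegative with mean at most $2k/m$. So $\mathbf s\in\mathcal T$ whp, and we work on this event.

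Choose $\mathbf s'\in\mathcal X$, as a function of $\mathbf s$, whose support contains that of $\mathbf s$. Then $\|\mathbf s-\mathbf s'\|_1\le\|\mathbf s-\mathbf s'\|^2\le\xi k$. Each $\mathbf x\in\mathcal T$ is within squared distance $\xi k$ of its own support indicator. Therefore
$$|\langle\mathbf s-\mathbf s',\mathbf x\rangle|\le2\xi k\qquad(\mathbf x\in\mathcal T).\tag{5}$$

*Information density.* Let $q$ be the density of $\mathcal N(0,(1+v)\mathbf I_n)$, and define
$$\imath(\mathbf x)=\ln\frac{p(\mathbf y|\mathbf x,\mathbf A)}{q(\mathbf y)}=nC+\frac{\|\mathbf y\|^2}{2(1+v)}-\frac{\|\mathbf y-\mathbf A\mathbf x\|^2}2 .$$
Given $\mathbf s$, the variable $\imath(\mathbf s)$ is a sum of $n$ iid terms with mean $C+O(\xi)$, variance $V+o(1)$ and bounded third moment. For fixed $\eta>0$ put
$$p_\pm=\mathbb P\big(\imath(\mathbf s)<H+D\pm2\eta\omega\big).$$
Suppose that $nC=H+D+\sqrt{n_0V}Q^{-1}(\varepsilon)\pm3\eta\omega+O(1)$. The central limit theorem gives $\limsup p_+<\varepsilon$ for the upper sign and $\liminf p_->\varepsilon$ for the lower sign. The optimal error is nonincreasing in $n$, since rows can be discarded.

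To prove (2), it thus suffices to show for every $\eta$ that the error is at least $p_--o(1)$. To prove equality, it suffices in addition to achieve $p_++o(1)$.

*The matched filter.* Define
$$\mathbf g=\sqrt{\frac kv}\,\frac{\mathbf A^\top\mathbf y}{\|\mathbf y\|},\qquad \lambda=\frac{v\|\mathbf y\|^2}{k(1+v)^2},\qquad Z_t(\mathbf g)=\frac1{|\mathcal X|}\sum_{\mathbf x\in\mathcal X}e^{\sqrt t\langle\mathbf g,\mathbf x\rangle-tk/2},$$
and $Z=Z_\lambda(\mathbf g)$. For a fixed $\mathbf y\neq0$ and $\mathbf A\sim p(\mathbf A)$, the vector $\mathbf g$ is standard Gaussian. Hence
$$p(\mathbf A)\,q(\mathbf y)\,Z\ \text{ is a probability density.}\tag{6}$$

Fix $0<\tau_1\le\min\{1/8,\ CE/24,\ C(1-r_0)/8\}$. Call $\mathbf x\in\mathcal T$ *far* if $\|\mathbf x-\mathbf s\|^2>2(1-\tau_1)k$. With $a=v\|\mathbf s\|^2/k$, put
$$\mathbf w=\mathbf g-\frac{1+v}{1+a}\sqrt\lambda\,\mathbf s,\qquad \tau(\mathbf x)=\frac{\langle\mathbf x,\mathbf s'\rangle}k,\qquad \Lambda(\mathbf x)=e^{\sqrt\lambda\langle\sqrt\lambda\mathbf s'+\mathbf w,\mathbf x\rangle-\lambda\|\mathbf x\|^2/2}.$$

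**Lemma 1.** *(a) Given $(\mathbf s,\mathbf y)$, the vector $\mathbf w$ is centered Gaussian with covariance at most $\mathbf I$. Moreover, $\lambda=(2r+o_P(1))\ell$ and $\ln Z=D+o_P(\omega)$.*

*(b) Whp, all far $\mathbf x$ satisfy $\tau(\mathbf x)\le2\tau_1$ and, uniformly,*
$$\mathbb E\big[e^{\imath(\mathbf x)}\,\big|\,\mathbf s,\mathbf y,\mathbf g\big]\le\Lambda(\mathbf x)\,e^{n\tau(\mathbf x)^2+o(\omega)}.$$

*(c) Let $\mathbb E_j$ average over an independent uncoded superposition $\mathbf x$ of $j$ users, and let*
$$Y_j=\mathbb E_j\big[\mathbb 1\{\tau(\mathbf x)\le2\tau_1\}\,e^{2n\tau(\mathbf x)^2}\Lambda(\mathbf x)\big].$$
*Then $\max_{1\le j\le K}\ln Y_j\le D+o_P(\omega)$.*

Let $d(\mathbf x)$ be the sum of the entries of $\mathbf x$ outside the support of $\mathbf s$.

**Lemma 2.** *In the setting of Theorem 2 there is a constant $\kappa\in(E,1)$ with the following properties.*

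*(a) Whp, every $\mathbf x\in\mathcal T$ with $km^{-\kappa}\le d(\mathbf x)\le(1-\tau_1)k$ has $\imath(\mathbf x)<\min\{\imath(\mathbf s),\imath(\mathbf s')\}$.*

*(b) There is an estimator $\hat{\boldsymbol\rho}\in\mathcal X\cup\{0\}$ with $\mathbb P(\hat{\boldsymbol\rho}=0)\le p_++o(1)$ and $d(\hat{\boldsymbol\rho})<km^{-\kappa}$ whp.*

Finally, for $\mathbf b\sim\mathcal N(0,\sigma^2\mathbf I_n)$ and a fixed vector $\mathbf p$,
$$\mathbb P(\|\mathbf p-\mathbf b\|\le R)\le(R/\|\mathbf p\|)^n.\tag{7}$$
For $R<\|\mathbf p\|$, this is Markov's inequality for $e^{-h\|\mathbf p-\mathbf b\|^2/2}$ with $1+h\sigma^2=\|\mathbf p\|^2/R^2$.

### B. The concatenated code

*Proof of Theorem 1.* Here $\ln K=o(L\ell)$ and $B\ln2\sim\theta L\ell$. In particular, the messages are distinct whp and the random code is balanced.

**(a)** Let $\mathbb Q$ be the law under which $(\mathbf A,\mathbf y)$ has the density (6) and is independent of the messages and the outer code. Then $d\mathbb P/d\mathbb Q=e^{\imath(\mathbf s)}/Z$.

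Let $\mathcal G$ be the event that the messages are distinct and at most $i=\lfloor\zeta K\rfloor$ of them are missing. Under $\mathbb Q$ the list is independent of the messages, so
$$\mathbb Q(\mathcal G)\le\binom Ki K!\,2^{-B(K-i)}\le e^{-H}(K2^B)^i=e^{-H+o(\omega)}.$$
Consequently
$$\mathbb P\big(\mathcal G,\ \imath(\mathbf s)-\ln Z\le H-\eta\omega\big)\le e^{H-\eta\omega}\,\mathbb Q(\mathcal G)\to0.$$
By Lemma 1(a), $\ln Z\ge D-\eta\omega$ whp. Hence $P_\zeta\ge p_--o(1)$.

**(b)** Use the random code and condition on distinct messages. The decoder maximizes $\imath$ over all sets of $K$ messages whose superposition lies in $\mathcal T$.

A competitor replaces a set $U$ of $j\ge1$ transmitted messages, with superposition $\mathbf s_U$, by $j$ untransmitted ones, with superposition $\mathbf x'$. Its own superposition is $\mathbf x=\mathbf s-\mathbf s_U+\mathbf x'$. Split $\mathbf x'=\mathbf x^{\rm in}+\mathbf x^{\rm out}$ into the parts on and off the support of $\mathbf s_U$, and let $d=\|\mathbf x^{\rm out}\|_1\le jL$. Both $\mathbf s_U-\mathbf x^{\rm in}$ and $\mathbf x^{\rm out}$ are integer vectors whose entries sum to $d$. So both have squared norm at least $d$, and competitors with $d>(1-\tau_1)k$ are far.

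*Competitors with $d\le(1-\tau_1)k$.* Each new symbol hits the support of $\mathbf s_U$ with probability at most $1/m$. The expected number of competitors with given $(j,d)$ is therefore at most
$$K^j2^{Bj}2^{jL}m^{-(jL-d)}=m^{\,d-(1-\theta)jL+o(jL)}.\tag{8}$$
For $d\le(1-\theta)jL/2$ this is at most $m^{-cjL}$, so whp there are none. For larger $d$, it is at most $m^{(\theta+o(1))d}=e^{(1+o(1))nCd/k}$.

Fix a small $\nu>0$. We claim that whp, for all $U$ and $\mathbf x^{\rm in}$ with $d>(1-\theta)jL/2$,
$$\|\mathbf z+\mathbf A(\mathbf s_U-\mathbf x^{\rm in})\|^2\ge\|\mathbf z\|^2\big(1+(1-\nu)vd/k\big).\tag{9}$$
Condition on $\mathbf z$ with $\|\mathbf z\|^2\sim n$. The vector $\mathbf b=\mathbf A(\mathbf s_U-\mathbf x^{\rm in})$ has iid Gaussian entries of variance $\sigma^2\ge vd/k$. The events $\|\mathbf b\|^2<(1-\nu/4)n\sigma^2$ and $2\langle\mathbf z,\mathbf b\rangle<-\nu n\sigma^2/4$ have probabilities at most $e^{-cn}$ and $e^{-cn\sigma^2}$. Both are at most $m^{-cjL}$. For each $j$ there are at most $K^j4^{jL}=m^{o(jL)}$ pairs $(U,\mathbf x^{\rm in})$, which proves the claim.

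The vector $\mathbf A\mathbf x^{\rm out}$ is independent of $(\mathbf z,\mathbf b)$. By (7), the probability that a given competitor satisfies (9) and has $\imath(\mathbf x)\ge\imath(\mathbf s)$ is at most
$$\big(1+(1-\nu)vd/k\big)^{-n/2}\le e^{-(1+c)nCd/k}.$$
The last step holds for small $\nu$ by strict concavity of the logarithm, because $d/k\le1-\tau_1$. Multiplying by (8) gives at most $m^{-cjL}$, and the sum over $j$ and $d$ tends to zero.

*Far competitors.* Let $i=K-j$ be the number of retained messages. There are at most $\binom Ki2^{Bj}/j!\le e^H(K^22^{-B})^i$ such sets. Since $\tau(\mathbf x)=i/K+\tau(\mathbf x')\le2\tau_1$,
$$n\tau(\mathbf x)^2\le2n\tau(\mathbf x')^2+4\tau_1in/K .$$
Superpositions have nonnegative inner products, so $\Lambda(\mathbf x)\le\Lambda(\mathbf x')\prod_{u\notin U}\Lambda(\mathbf m_u)$. By Lemma 1(a),
$$\max_u\ln\Lambda(\mathbf m_u)\le\lambda L/2+O_P\big(\sqrt{\lambda L\ln K}\big)=(\theta r_0+o_P(1))L\ell .$$

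Condition on the transmitted codewords, $\mathbf y$ and $\mathbf g$. Each $\mathbf x'$ is then an uncoded superposition independent of $\mathbf A$. By Lemma 1(b) and (c), the conditional mean of $\sum e^{\imath(\mathbf x)}$ over the far competitors is at most
$$e^{H+D+o_P(\omega)}\sum_{i\ge0}\exp\Big(-i\theta L\ell\big(1-r_0-4\tau_1/C-o_P(1)\big)\Big)=e^{H+D+o_P(\omega)}.$$
By Markov's inequality, whp no far competitor reaches $H+D+\eta\omega$. Hence $P_0\le p_++o(1)$.

**(c)** Use the random code. Given distinct messages, $\mathbf s$ is uncoded. As the first stage take the estimator of Lemma 2(b), with $H=H_{\rm in}$. Put
$$d_0=\lfloor km^{-\kappa}\rfloor,\qquad F=\ln\frac{(kN)^{d_0}}{(d_0!)^2},\qquad \Gamma=2F+\ln k,\qquad \zeta=\frac{16F}{(L-1)K}.$$
Then $d_0\le F=O(k\ell m^{-\kappa})$, so $\Gamma=o(\omega)$ and $\zeta=o(\Delta)$. Let $2^B$ be the largest integer with $H_{\rm msg}\le H_{\rm in}-\Gamma$. By (4), replacing $H_{\rm in}$ by $H_{\rm msg}$ affects only the remainder in (2).

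The second stage outputs any $K$ messages whose codewords cover all but at most $d_0$ of the ones of $\hat{\boldsymbol\rho}$. Except with probability $p_++o(1)$, we have $\hat{\boldsymbol\rho}\in\mathcal X$ and the true list qualifies.

Consider a list with $j>\zeta K$ untransmitted messages, so that $jL\ge d_0$. Its $K-j$ transmitted codewords leave at least $j$ ones of $\hat{\boldsymbol\rho}$ uncovered in each section. Fix $j$ of these per section. The new codewords are independent of $\hat{\boldsymbol\rho}$ and must cover all but $d_0$ of these positions. For a given set of exceptions, with $d_i$ of them in section $i$, this has probability at most
$$\prod_{i=1}^L\frac{j!}{M^j}\,\frac{M^{d_i}}{d_i!}\le\Big(\frac{j!}{M^j}\Big)^L\frac{N^{d_0}}{d_0!},$$
by the multinomial theorem. There are at most $k^{d_0}/d_0!$ sets of exceptions and $\binom Kj2^{Bj}/j!$ lists. So the probability that some such list qualifies is at most
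$$\binom Kj\exp\Big(F-\frac jK\Gamma-(L-1)\varphi(j)\Big),\qquad \varphi(j)=\frac jK\ln K!-\ln j!.\tag{10}$$

The function $\varphi$ vanishes at $0$ and $K$, and its second differences are $-\ln(1+1/j)\le-1/K$. Hence $\varphi(j)\ge j(K-j)/(2K)\ge j_*/4$, where $j_*=\min\{j,K-j\}$. Also $\ln\binom Kj\le j_*\ln K\le j_*(L-1)/8$.

Thus (10) is at most $e^{-(L-1)j/16}$ for $\zeta K<j\le K/2$, and at most $k^{-1/2}e^{-(L-1)j_*/8}$ for $j>K/2$. Both sums over $j$ tend to zero, so $P_\zeta\le p_++o(1)$. ∎

### C. The decoupled channel

The lemmas rest on the following analysis of the decoupled Gaussian channel. It evaluates a term that disappears in the limiting RS potential of [3].

**Theorem 3.** *Let $m\to\infty$ and $t/(2\ell)\to r\in(0,1)$, with $K,L\ge1$ arbitrary.*

*(a) We have $\delta(t)=m^{-E(r)+o(1)}$. Also $0\le\delta'\le\delta$ on $[0,\infty)$.*

*(b) If $t=2r\ell+b$ with $b$ bounded, then $\delta(t)\sim\phi_r\,e^{\gamma(1+\gamma)b/2}m^{-E(r)}$.*

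*(c) For every $\mathbf x\in\mathcal X$ and standard Gaussian $\mathbf w$,*
$$\ln Z_t(\sqrt t\,\mathbf x+\mathbf w)=(1+o(1))\,k\delta(t)+o_P\big(\sqrt{k\ell}\big).$$

*Proof.* (a) The function $x\chi(x)$ vanishes to second order at zero and has second derivative $1/(1+x)$. So $\chi$ is increasing, and
$$\frac x{2(1+x)}\le\chi(x)\le\min\{x/2,\ \ln(1+x)\}.$$
Since $\ln X_t\sim\mathcal N(t/2-\ell,t)$, the heat equation with drift gives
$$\delta'(t)=\tfrac12\,\mathbb E\big[2X_t\chi'(X_t)+X_t^2\chi''(X_t)\big]=\tfrac12\,\mathbb E\frac{X_t}{1+X_t}\in[0,\delta(t)].\tag{11}$$
The upper bound on $\delta$ follows from $\chi(x)=O(x^\gamma)$ and $\mathbb EX_t^\gamma=m^{-\gamma}e^{\gamma(1+\gamma)t/2}$. The lower bound follows from $\delta(t)\ge\chi(x_0)\mathbb P(X_t\ge x_0)$ with $x_0=\min\{1,m^{3r-1}\}$.

(b) Exponential tilting gives
$$\delta(t)=m^{-E(r)}e^{\gamma(1+\gamma)b/2}\;\mathbb E\big[\chi(\tilde X)\tilde X^{-\gamma}\big],\qquad \ln\tilde X\sim\mathcal N\big((\tfrac12+\gamma)t-\ell,\ t\big).$$
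For $r>1/3$ we have $\gamma<1$, and the mean of $\ln\tilde X$ is bounded. By dominated convergence and two integrations by parts,
$$\sqrt{2\pi t}\;\mathbb E\big[\chi(\tilde X)\tilde X^{-\gamma}\big]\to\int_0^\infty\frac{\chi(x)}{x^{1+\gamma}}\,dx=\frac1{\gamma(1+\gamma)}\int_0^\infty\frac{x^{-\gamma}}{1+x}\,dx=\frac\pi{\gamma(1+\gamma)\sin\pi\gamma}.$$
For $r\le1/3$ we have $\gamma=1$. The ratio $\chi(x)/x$ is bounded, with limit $1/2$ at zero and limit $0$ at infinity. If $r<1/3$, then $\tilde X\to0$ in probability. If $r=1/3$, half of its mass escapes to zero and half to infinity.

(c) By symmetry, the law of $\ln Z_t$ does not depend on $\mathbf x$, so let $\mathbf x$ be uniform on $\mathcal X$. Put $\psi(u)=\mathbb E\|\mathbb E[\mathbf x\,|\,\sqrt u\,\mathbf x+\mathbf w]\|^2$. The I-MMSE formula [18] states that $I(\mathbf x;\sqrt u\,\mathbf x+\mathbf w)$ has derivative $(k-\psi(u))/2$. Hence
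$$\mathbb E\ln Z_t=\frac{tk}2-I(\mathbf x;\sqrt t\,\mathbf x+\mathbf w)=\frac12\int_0^t\psi(u)\,du.\tag{12}$$
Estimating each entry from its own observation alone gives
$$\psi(u)\ge k\,\mathbb E\frac{X_u}{X_u+1-1/m}\ge2k\delta'(u).$$

For an upper bound, generate $\mathbf x$ by drawing $K$ disjoint random groups of $\lfloor m\rfloor$ positions in each section, and then one uniform position in each group. Revealing the groups can only increase $\psi$. So
$$\psi(u)\le k\,\mathbb E\frac{X_u}{X_u+T},\qquad T=\frac1m\sum_{i=2}^{\lfloor m\rfloor}e^{\sqrt u\,w_i-u/2},$$
with $T$ independent of $X_u$. Fix $r'\in(r,1)$ and truncate each exponential at $m^{r'}$. The truncated mean is at least $\mathbb P(u/2+\sqrt uG\le r'\ell)$, which tends to one uniformly in $u\le t$. For fixed $\nu\in(0,1)$, Chernoff's bound then gives $\mathbb P(T<1-\nu)\le\exp(-cm^{1-r'})\le m^{-2}$. Thus
$$\psi(u)\le\frac{2k\delta'(u)}{1-\nu}+\frac k{m^2}.$$
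Since $\delta(0)\le1/m=o(\delta(t))$, equation (12) yields $\mathbb E\ln Z_t\sim k\delta(t)$. The gradient of $\ln Z_t$ is $\sqrt t$ times the posterior mean. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}(\ln Z_t)\le t\psi(t)=o(k\ell)$. ∎

*Proof of Lemma 1.* (a) Write $\tilde{\mathbf x}=\sqrt{v/k}\,\mathbf x$. Given $(\mathbf s,\mathbf y)$, the rows of $\sqrt{k/v}\,\mathbf A$ are independent Gaussians with means $y_i\tilde{\mathbf s}/(1+a)$ and covariance
$$\boldsymbol\Sigma=\mathbf I-\tilde{\mathbf s}\tilde{\mathbf s}^\top/(1+a).$$
Rotate $\mathbb R^n$ so that $\mathbf y$ lies along the first axis. The first row becomes $\mathbf g$, with $\mathbf w\sim\mathcal N(0,\boldsymbol\Sigma)$. The other $n-1$ rows are iid $\mathcal N(0,\boldsymbol\Sigma)$ and independent of $\mathbf g$.

The density of $\mathbf w$ is at most $\sqrt{1+a}$ times the standard Gaussian density. Any statement that holds whp for a standard $\mathbf w$ therefore also holds whp for this one.

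We have $v\le a\le v(1+\xi)$ and $\|\mathbf y\|^2=n(1+a)(1+O_P(n^{-1/2}))$. So $\lambda=\lambda_0(1+O_P(\omega/n))$. By (5), whp and uniformly in $\mathbf x\in\mathcal T$,
$$e^{\sqrt\lambda\langle\mathbf g,\mathbf x\rangle-\lambda k/2}=\Lambda(\mathbf x)\,e^{O(n\xi)}.\tag{13}$$
Let $Z'=Z_\lambda(\sqrt\lambda\,\mathbf s'+\mathbf w)$. Then $\ln Z=\ln Z'+O(n\xi)$. Theorem 3(c), applied given $(\mathbf s,\mathbf y)$, and (4) show that $\ln Z'=D+o_P(\omega)$.

(b) A far $\mathbf x$ has $\langle\mathbf x,\mathbf s\rangle\le(\tau_1+\xi)k$, so $\tau(\mathbf x)\le2\tau_1$ by (5). Integrating over the last $n-1$ rows gives
$$\mathbb E\big[e^{\imath(\mathbf x)}\big|\mathbf s,\mathbf y,\mathbf g\big]=\frac{(1+v)^{n/2}}{(1+\tilde{\mathbf x}^\top\boldsymbol\Sigma\tilde{\mathbf x})^{(n-1)/2}}\exp\Big(\frac{\|\mathbf y\|^2}{2(1+v)}-\frac{(\|\mathbf y\|-\langle\mathbf g,\tilde{\mathbf x}\rangle)^2}2\Big).$$
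Since $1+\tilde{\mathbf x}^\top\boldsymbol\Sigma\tilde{\mathbf x}\ge(1+v)(1-\langle\mathbf x,\mathbf s\rangle^2/k^2)$, the fraction is at most $\exp(n\tau(\mathbf x)^2+O(1+n\xi))$. In the exponent, use $-u^2/2\le h^2/2-hu$ with $u=\|\mathbf y\|-\langle\mathbf g,\tilde{\mathbf x}\rangle$ and $h=\|\mathbf y\|/(1+v)$. This bounds the exponent by $\sqrt\lambda\langle\mathbf g,\mathbf x\rangle-\lambda k/2$. Now apply (13).

(c) We may treat $\lambda$ as fixed and $\mathbf w$ as standard. Split $Y_j$ at $\tau(\mathbf x)=\tau_0:=m^{-2E/3}$.

The part with $\tau(\mathbf x)\le\tau_0$ is at most $e^{2n\tau_0^2}\,\mathbb E_j\Lambda$, and $n\tau_0^2=o(D)$. As functions of $\sqrt\lambda\mathbf s'+\mathbf w$, both $\mathbb E_j\Lambda$ and $Z'$ are probability densities relative to the standard Gaussian law. The second is the true density when $\mathbf s'$ is uniform on $\mathcal X$, so in that case $\mathbb E_j\Lambda/Z'$ has mean one. The ratio is invariant under permutations within sections, so it has mean one for each $\mathbf s'$. Hence $\max_j\mathbb E_j\Lambda\le O_P(K)\,Z'$.

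For the other part, average first over the entries of $\mathbf w$ outside the support of $\mathbf s'$. This replaces $\Lambda(\mathbf x)$ by $\Lambda(\mathbf u)$, where $\mathbf u$ is the restriction of $\mathbf x$ to that support. A given $\mathbf u$ with $\|\mathbf u\|_1=i$ has probability at most $m^{-i}$. So for every $j$ the average is at most
$$Y'=\sum_{\tau_0k<i\le2\tau_1k}e^{4\tau_1in/k}\,m^{-i}\sum_{\|\mathbf u\|_1=i}\Lambda(\mathbf u).$$
The inner sum has at most $(2e/\tau_0)^i$ terms. Each satisfies
$$\mathbb E\Lambda(\mathbf u)^\gamma=\exp\Big(\gamma\lambda i-\frac{\gamma(1-\gamma)\lambda\|\mathbf u\|^2}2\Big)\le e^{\gamma(1+\gamma)\lambda i/2}.$$
By subadditivity of $x\mapsto x^\gamma$ and $4\tau_1/C\le E/6$,
$$\mathbb E\,(Y')^\gamma\le\sum_{i\ge1}m^{-i(E-2E/3-E/6-o(1))}\to0 .$$
Markov's inequality now gives $\max_jY_j\le O_P(K)\big(e^{o(D)}Z'+1\big)$. Since $\ln K=o(\sqrt n)$, the claim follows from (a). ∎

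### D. The inner code

*Proof of Lemma 2.* Put $r_1=v/(2C)$, so that $nv/k\sim2r_1\ell$. Since $r_0r_1=(\sinh C/C)^2>1$, we have $r_1>1/r_0$. The function $f(x)=(x-1)^2/(4x)$ is invariant under $x\mapsto1/x$ and increasing for $x>1$. Hence $E\le f(r_0)<f(r_1)$.

Choose $E<\kappa<\kappa'<\min\{1,f(r_1)\}$. Because $\sqrt{1+f(r_1)}+\sqrt{f(r_1)}=\sqrt{r_1}$, there is $\nu>0$ with
$$\sqrt{1+\kappa'}+\sqrt{\kappa'}<(1-\nu)\sqrt{r_1}.\tag{14}$$

(a) Let $d=d(\mathbf x)$, and split $\mathbf x=\mathbf x^{\rm in}+\mathbf x^{\rm out}$ on and off the support of $\mathbf s$. As before, $\mathbf x^{\rm in}-\mathbf s$ and $\mathbf x^{\rm out}$ each have squared norm at least $d$. Since $\langle\mathbf x,\mathbf s\rangle\ge k-d$,
$$2d\le\|\mathbf x-\mathbf s\|^2\le2d+2\xi k.\tag{15}$$
The number of $\mathbf x$ with a given $d$ is at most
$$4^k\binom{N+d}d\le e^{nCd/k+o(n)}.\tag{16}$$
Fix $\tau_2=\min\{1/2,\nu^2/(8C)\}$. We show that whp $\imath(\mathbf x)\le\imath(\mathbf s)-cd\ell$ throughout the stated range.

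*The range $\tau_2k\le d\le(1-\tau_1)k$.* There are only $4^k=e^{o(n)}$ choices of $\mathbf x^{\rm in}$. By chi-square concentration, whp all of them satisfy
$$\|\mathbf y-\mathbf A\mathbf x^{\rm in}\|^2\ge(1-o(1))\,n(1+vd/k).$$
Apply (7) to $\mathbf A\mathbf x^{\rm out}$ with $R^2=\|\mathbf z\|^2+2cn$, and use (16). The conditional probability that some $\mathbf x$ with this $d$ has $\imath(\mathbf x)\ge\imath(\mathbf s)-cn$ is at most
$$\exp\Big(n\big[Cd/k-\tfrac12\ln(1+vd/k)+c+o(1)\big]\Big).$$
For small $c$, strict concavity makes this exponentially small, uniformly in the range.

*The range $km^{-\kappa}\le d\le\tau_2k$.* Here we use
$$\imath(\mathbf x)-\imath(\mathbf s)=\langle\mathbf z,\mathbf A(\mathbf x-\mathbf s)\rangle-\tfrac12\|\mathbf A(\mathbf x-\mathbf s)\|^2 .$$
A chi-square variable with $n$ degrees of freedom falls below $(1-\nu)n$ with probability at most $e^{-n\nu^2/4}$. By (15), (16) and the choice of $\tau_2$, whp all $\mathbf x$ in the range satisfy
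$$\tfrac12\|\mathbf A(\mathbf x-\mathbf s)\|^2\ge(1-\nu)\,dnv/k .$$

By (15) and $\kappa<1$, each of the two parts of $\mathbf x-\mathbf s$ is an integer vector with squared norm, and hence $\ell_1$ norm, at most $(1+o(1))d$. In dimension $p$ there are at most $(2e(p+i)/i)^i$ integer vectors with $\ell_1$ norm at most $i$. So there are at most $m^{(1+\kappa+o(1))d}$ choices for the outside part and $m^{(\kappa+o(1))d}$ for the inside part.

The vector $\mathbf h=\sqrt{k/v}\,\mathbf A^\top\mathbf z/\|\mathbf z\|$ is standard Gaussian. A separate union bound for each part shows that
$$\langle\mathbf h,\mathbf x-\mathbf s\rangle\le d\sqrt{2\ell}\,\big(\sqrt{1+\kappa'}+\sqrt{\kappa'}\big)$$
throughout the range, except with probability $\sum_{d\ge1}2m^{-(\kappa'-\kappa-o(1))d}\to0$. With (14) we obtain
$$\imath(\mathbf x)-\imath(\mathbf s)\le2d\ell\sqrt{r_1}\Big(\sqrt{1+\kappa'}+\sqrt{\kappa'}-(1-\nu)\sqrt{r_1}+o(1)\Big)\le-cd\ell .$$

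Finally, $\|\mathbf s-\mathbf s'\|^2\le\xi k$ gives $\imath(\mathbf s')=\imath(\mathbf s)+O_P(1+n\xi)$. This error is $o_P(d\ell)$ because $d\ge\max\{1,km^{-\kappa}\}$, which proves (a).

(b) Let $\hat{\mathbf x}$ maximize $\imath$ over $\mathcal X$. Put $\hat{\boldsymbol\rho}=\hat{\mathbf x}$ if $\imath(\hat{\mathbf x})\ge H+D+\eta\omega$, and $\hat{\boldsymbol\rho}=0$ otherwise. Since $\imath(\hat{\mathbf x})\ge\imath(\mathbf s')=\imath(\mathbf s)+o_P(\omega)$, we have $\mathbb P(\hat{\boldsymbol\rho}=0)\le p_++o(1)$.

Each element of $\mathcal X$ has uncoded probability $e^{-H}$. By Lemma 1, the conditional mean of $\sum e^{\imath(\mathbf x)}$ over far $\mathbf x\in\mathcal X$ is thus at most $e^{H+o(\omega)}Y_K\le e^{H+D+o_P(\omega)}$. So whp no far vector passes the threshold. By (15), this excludes $d(\hat{\boldsymbol\rho})>(1-\tau_1)k$. Part (a) excludes the remaining values $d(\hat{\boldsymbol\rho})\ge km^{-\kappa}$. ∎

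*Proof of Theorem 2.* We have $\lambda_0=2r_0(\ell+c_K)$ and $k/n_0\sim C/\ell$, so (3) follows from Theorem 3(b).

The estimator of Lemma 2(b) makes at most $k$ errors when it outputs zero, and at most $2d(\hat{\boldsymbol\rho})$ otherwise. So it has $P_{\rm supp}\le p_++o(1)$, and the SBS-MAP estimator is at least as good.

For the converse, draw $\mathbf x$ from the posterior, independently of $\mathbf s$ given $(\mathbf A,\mathbf y)$. The pair $(\mathbf s,\mathbf x)$ is exchangeable given $(\mathbf A,\mathbf y)$, and both vectors lie in $\mathcal T$ whp. Let $\mathcal M$ be the event that both lie in $\mathcal T$ and
$$4km^{-\kappa}\le\|\mathbf x-\mathbf s\|^2\le2(1-\tau_1)k.$$
By exchangeability, (15) and Lemma 2(a),
$$\mathbb P(\mathcal M)\le2\,\mathbb P\big(\mathcal M,\ \imath(\mathbf x)\ge\imath(\mathbf s)\big)\to0.$$

Next let $\mathcal L=p(\mathbf y|\mathbf A)/q(\mathbf y)$. By (6), $\mathbb E[Z/\mathcal L]=1$. With Lemma 1(a), this gives $\ln\mathcal L\ge D-\eta\omega$ whp. On that event, any vector $\mathbf u$ with $\imath(\mathbf u)<H+D-2\eta\omega$ has posterior probability at most $e^{-H+\imath(\mathbf u)}/\mathcal L\le e^{-\eta\omega}$. Only $\exp(O(k\ell m^{-\kappa}))=e^{o(\omega)}$ integer vectors lie within squared distance $4km^{-\kappa}$ of $\mathbf s$. Hence
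$$\mathbb P\big(\|\mathbf x-\mathbf s\|^2<4km^{-\kappa},\ \imath(\mathbf x)<H+D-2\eta\omega\big)\to0 .$$

Since $\imath(\mathbf x)$ has the same law as $\imath(\mathbf s)$, it follows that $\mathbf x$ is far with probability at least $p_--o(1)$. In that case its support indicator $\boldsymbol\rho_{\mathbf x}$ differs from $\boldsymbol\rho$ in at least $2(1-\tau_1-2\xi)k$ positions. Every estimator therefore satisfies
$$P_{\rm supp}\ge\frac1k\,\mathbb E\big\|\boldsymbol\rho-\mathbb E[\boldsymbol\rho|\mathbf A,\mathbf y]\big\|^2=\frac1{2k}\,\mathbb E\|\boldsymbol\rho-\boldsymbol\rho_{\mathbf x}\|^2\ge(1-\tau_1)\,p_--o(1).$$
As $\tau_1$ can be taken arbitrarily small, the proof is complete. ∎

## V. Conclusion

For iid Gaussian inner matrices at fixed sum-SNR, we have determined how closely the construction of [3] can approach the symmetric capacity with a balanced outer code and negligible message loss. Besides dispersion, it loses $K^{-(\alpha-1)E+o(1)}$, with an explicit leading term. At the largest outer rate, and with at least $1+8\ln K$ sections, two-stage decoding is optimal to this order. At lower outer rates, joint decoding achieves a strictly larger exponent, which stays below one. It remains open whether a structured inner matrix can do better, and whether an efficient decoder can come close.
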